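# Global accuracy of one-site DMRG after one sweep from a random start

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonlinear Gauss–Seidel method for the Rayleigh quotient in the tensor train format, also called one-site DMRG, is known to converge locally. We prove a global error bound for it. We consider nearest-neighbour spin chains in which no bond is switched off and the low-energy states of nested initial segments have overlap bounded below. The transverse-field Ising chain has these properties throughout its paramagnetic phase. Each of the $d$ modes consists of a fixed, sufficiently large number of spins. The starting value has independent Haar-distributed cores, the last of which carries a spectator index. Then, with high probability and in exact arithmetic, a single left-to-right sweep at rank $k\ge\exp(C\log^{3/2}(d/\varepsilon))$ finds the smallest eigenvalue up to an error $\varepsilon$. No warm start, subspace enrichment or lower bound on singular values is needed. The proof uses free probability to show that a random environment forces every micro-step to retain, approximately, a Krylov space of the left block.

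**Keywords** Tensor train · DMRG · nonlinear Gauss–Seidel · eigenvalue problems · random initialization · free probability

**Mathematics Subject Classification** 15A69 · 65F15 · 60B20 · 46L54 · 82B20

## 1 Introduction

The simplest way to minimize a Rayleigh quotient over tensors of bounded hierarchical rank is to optimize one node of the tree at a time. In the tensor train (TT) format this is the alternating linear scheme [11], or the one-site form of the density matrix renormalization group (DMRG) [24]. It is often started from random cores. This paper asks how accurate the result is.

### 1.1 Local convergence of alternating optimization

Uschmajew and Vandereycken [22, Theorem 6.10] prove local linear convergence near a point of full rank at which the Hessian is positive semidefinite and of the largest possible rank. See [21, 10] for related results on convex problems. Such theorems do not say whether a good point is ever reached. A footnote in [22] also leaves open when the available ranks are actually exploited.

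The difficulty is that a micro-step sees the rest of the chain only through a fixed subspace, which initially has nothing to do with the solution. The customary remedy is to enlarge the local spaces, by two-site updates [24], perturbations [25] or residual enrichment [8]. For linear systems, enrichment yields a global convergence rate [8].

### 1.2 Global guarantees

Ground states of gapped chains can be computed in polynomial time [15, 3], but by algorithms designed for that purpose. Subproblems of multi-site DMRG can be NP-hard [9]. Zhang et al. [27] prove that the distribution of local minima reached from random cores does not depend on the orthogonality centre, and give numerical evidence that these minima are good.

The closest work concerns the approximation of a given tensor. Chen, Li and Lu [6] prove one-loop convergence for tensor rings of sufficiently large rank. Huber, Schneider and Wolf [12, Section 4] relate the first sweep from a random start to a randomized TT-SVD, and raise the question of stochastic error bounds for that sweep with more general objective functions. We know of no earlier global error bound of this kind for the one-site method on interacting chains.

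### 1.3 Contributions

Our main result, Theorem 6.2, gives such a bound for the Rayleigh quotient. Under Assumption 3.1, with modes consisting of sufficiently many spins and with the random start of Section 3.2, the first sweep has energy error at most $\varepsilon$ with high probability once

$$k\ge \exp\big(C\log^{3/2}(d/\varepsilon)\big).$$

If all terms of the Hamiltonian in the normal form (3.1) can be minimized simultaneously, $k\ge(d/\varepsilon)^C$ suffices. Further sweeps do not increase the energy and hence inherit the bound.

The result has limits. It concerns linear trees and exact micro-steps, and its constants are far from practical. In general we obtain a quasi-polynomial rank, not a polynomial one, so the algorithms of [15, 3] remain asymptotically faster. They also need no overlap condition, whereas Section 7.2 shows that our theorem is false without one.

The mechanism is as follows. We attach a density matrix to each random local problem by a Lehner-type variational problem. Its optimality equation implies that the operators generating a preconditioned Krylov space of the left block are bounded in the norm defined by this matrix. The same matrix is almost supported on the subspace selected by the micro-step. Hence that subspace approximately contains the Krylov space, which suffices to approximate the ground states of all longer segments. In this sense the one-site method performs its own enrichment.

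Several tools are borrowed. Keeping a left subspace that remains useful for the full problem is the viable-set idea of [15]. Counting ranks along polynomial iterations follows [1, 13], and energy truncation follows [1, 2]. Variational formulas for spectral edges go back to Lehner [16]; see [20, 19] for rectangular and Wishart models and [14, 7] for semidefinite and density-matrix forms. The passage to finite matrices rests on [4], where eigenvectors are also studied by perturbing eigenvalues.

## 2 Preliminaries

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. In the analysis all real spaces are complexified, and identity factors in tensor products are often omitted. We write $\tau$ for the normalized trace, and also for the normalized partial trace over the second factor of $E\otimes\mathbb C^N$. For $\rho\succ0$ on $E$, we use the submultiplicative norm

$$\|T\|_\rho=\|\rho^{-1/2}T\rho^{1/2}\|$$

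for operators on $E$ or on a tensor product with first factor $E$.

For Hermitian $A$, let $A|_{\mathcal X}$ be the compression to a subspace $\mathcal X$, and $\lambda(A|\mathcal X)$ its smallest eigenvalue. If $\psi$ is a corresponding unit eigenvector and $0\neq\mathcal X'\subseteq\mathcal X$, then projecting $\psi$ onto $\mathcal X'$ gives

$$\lambda(A|\mathcal X')\le\lambda(A|\mathcal X)+4\|A\|\operatorname{dist}(\psi,\mathcal X')^2. \tag{2.1}$$

Let $N=nk$ with $n\ge2$. We need two standard consequences of concentration and net arguments [23, Chapters 4 and 5]. First, if $Q:\mathbb F^k\to\mathbb F^N$ is a Haar isometry and $B$ is a fixed traceless Hermitian matrix, then, with an absolute constant $C_0$,

$$\|Q^*BQ\|\le C_0n^{-1/2}\|B\|\quad\text{with probability at least }1-e^{-k}. \tag{2.2}$$

Second, let $\Gamma\in\mathbb F^{(N-k)\times N}$ have independent centred Gaussian entries of variance $1/N$. Its kernel is Haar distributed. For large $k$, there are $s_0,c>0$ depending only on $n$ such that

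$$\Gamma\Gamma^*\succeq s_0^2I\quad\text{with probability at least }1-e^{-ck}. \tag{2.3}$$

The one deep result that we use is the following.

**Theorem 2.1** ([4, Theorem 2.2]) *Let $X=X_0+\sum_ig_iX_i$, with Hermitian $D\times D$ matrices $X_i$, $D\ge2$, and independent standard real Gaussians $g_i$. Let $X_{\rm free}=X_0\otimes1+\sum_iX_i\otimes s_i$, where $(s_i)$ is a free semicircular family. Put $\sigma^2=\|\sum_{i\ge1}X_i^2\|$ and $v^2=\|\operatorname{Cov}(X)\|$. For every $u\ge0$, with probability at least $1-e^{-u^2}$, the Hausdorff distance between the spectra of $X$ and $X_{\rm free}$ is at most a universal constant times*

$$(v\sigma)^{1/2}(\log D)^{3/4}+vu .$$

We have replaced the parameter $\sigma_*$ of [4] by its upper bound $v$. If the $X_i$, $i\ge1$, are mutually orthogonal, then $v=\max_{i\ge 1}\|X_i\|_{\rm F}$.

## 3 The sweep and its local problems

### 3.1 Nearest-neighbour Hamiltonians

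Consider $wd$ spins of dimension $q\ge2$, grouped into $d\ge2$ modes of size $n=q^w$. Let

$$H=\sum_{i=1}^{wd}f_i+\sum_{i=1}^{wd-1}h_i,\qquad\|f_i\|,\|h_i\|\le1. \tag{3.1}$$

The terms are Hermitian with entries in $\mathbb F$. The term $f_i$ acts on spin $i$, the term $h_i$ acts on spins $i,i+1$, and both partial traces of $h_i$ vanish. After scaling, every nearest-neighbour Hamiltonian has this form.

Let $\mathcal V_{j,m}$ be the space of the modes $j+1,\dots,m$, and $K_{j,m}$ the sum of the terms supported there. Put $\mathcal V_j=\mathcal V_{0,j}$, $H_j=K_{0,j}$ and $e_j=\lambda_{\min}(H_j)$. A unit vector $\varphi\in\mathcal V_j$ is called *low* if $\langle\varphi,H_j\varphi\rangle\le e_j+\gamma$.

**Assumption 3.1** There are $\nu,\gamma\in(0,1]$ such that

(i) $\tau(h_i^2)\ge\nu^2$ for all $i$;

(ii) $\|(\varphi^*\otimes I)\psi\|^2\ge\gamma$ for all $1\le j<m\le d$ and all low vectors $\varphi\in\mathcal V_j$, $\psi\in\mathcal V_m$.

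Section 7.1 derives (ii) from a spectral gap and an overlap bound for ground states. We use (ii) through two consequences.

**Lemma 3.2** *Let $1\le j<m\le d$. If $\varphi\in\mathcal V_j$ is low, then $H_m+\varphi\varphi^*\otimes I\succeq(e_m+\gamma)I$. A subspace of $\mathcal V_j$ whose unit vectors are all low has dimension at most $1/\gamma$.*

*Proof* For the first claim, distinguish whether the test vector is low or not. For the second, fix a ground state $\psi$ of $H_m$ and sum (ii) over an orthonormal basis of the subspace. □

### 3.2 The algorithm

Let $k_j=\min\{n^j,k\}$. Draw independent Haar isometries

$$Q_j:\mathbb F^{k_{j-1}}\to\mathbb F^n\otimes\mathbb F^{k_j},\qquad j=2,\dots,d,$$

and form the right frames $V_d=I_{k_d}$ and $V_{j-1}=(I_n\otimes V_j)Q_j$. The last core thus has a spectator index of size $k_d$, on which $H$ does not act. This only affects the initialization. It makes all relevant cuts look alike, including those near the right end.

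Put $U_0=\mathbb F$. For $j=1,\dots,d$, perform the usual micro-step:

1. Find a unit minimizer $\mathbf X_j$ of the Rayleigh quotient of $H\otimes I$ on $U_{j-1}\otimes\mathbb F^n\otimes\operatorname{ran}V_j$.
2. Choose a $k_j$-dimensional subspace $U_j\subseteq U_{j-1}\otimes\mathbb F^n$ containing the column space of the unfolding of $\mathbf X_j$ with respect to the first $j$ modes.

Ties in step 1 and rank deficiencies in step 2 may be resolved arbitrarily. The output $\mathbf X$ is any nonzero slice of $\mathbf X_d$ in the spectator index, normalized. It has TT-ranks at most $k$, and

$$\langle\mathbf X,H\mathbf X\rangle=\lambda(H|U_{d-1}\otimes\mathcal V_{d-1,d}). \tag{3.2}$$

The cost is $d$ times a polynomial in $nk$. If $n^j\le k$, then $U_j=\mathcal V_j$. We call the remaining cuts $j<d$ *proper*.

### 3.3 The structure of a micro-step

Set

$$t=\frac1n,\quad p=q^2-1,\quad b=\frac{(4w+4)q}{\nu},\quad\omega=q^2b^2,\quad\delta=C_0\omega\sqrt t,\quad\eta=\frac{\gamma^2}{32}.$$

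We assume throughout that $w\ge C_*\log(2/(\gamma\nu))$ with a sufficiently large absolute constant $C_*$. Since $t=q^{-w}$, this ensures $w\ge2$ and

$$\delta\le\eta,\qquad(p+2)b\sqrt{2t}\le\tfrac12,\qquad6\omega\sqrt t<\nu. \tag{3.3}$$

From now on, $c$ and $C$ denote positive constants depending only on $q,w,\gamma,\nu$.

Let $O_1,\dots,O_p$ be a $\tau$-orthonormal basis of the traceless Hermitian $q\times q$ matrices. The bond across a given cut is $h=\sum_{\alpha=1}^pJ_\alpha\otimes O_\alpha$ with Hermitian $J_\alpha$ and $\|J_\alpha\|\le1$. Let $\beta_j=V_j^*K_{j,d}V_j$ and $\beta_d=0$. At a proper cut put $N=nk$ and $\mathcal W=\operatorname{ran}Q_{j+1}\subseteq\mathbb C^N$.

**Lemma 3.3** *Let $j$ be proper, and suppose that $\beta_{j+1}$ is within distance one of a multiple of $I$. There are Hermitian matrices $B_0,\dots,B_p$ on $\mathbb C^N$ and real numbers $a_0,\dots,a_p$, depending only on $Q_{j+2},\dots,Q_d$, such that*

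$$\tau(B_\alpha)=0,\qquad\tau(B_\alpha B_{\alpha'})=\delta_{\alpha\alpha'},\qquad\|B_\alpha\|\le b, \tag{3.4}$$

*and $\nu\le a_0\le b$, $|a_\alpha|\le1$ for $\alpha\ge1$. Up to an additive constant, micro-step $j$ minimizes the Rayleigh quotient of*

$$H_j\otimes I+W,\qquad W=\sum_{\alpha=0}^pA_\alpha\otimes B_\alpha,\qquad A_0=a_0I,\quad A_\alpha=J_\alpha+a_\alpha I\ \ (\alpha\ge1),$$

*on $(U_{j-1}\otimes\mathbb C^n)\otimes\mathcal W$. With conditional probability at least $1-q^2e^{-k}$,*

$$\|W|_{\mathcal V_j\otimes\mathcal W}\|\le\delta\quad\text{and}\quad\beta_j\text{ is within distance one of a multiple of }I. \tag{3.5}$$

*Proof* Let $\widetilde K$ be the compression of $K_{j,d}$ by $I_n\otimes V_{j+1}$. It is the sum of $I_n\otimes\beta_{j+1}$ and at most $2w$ terms of norm at most one. Its traceless part therefore has norm at most $4w+2$.

For $\alpha\ge1$, let $B_\alpha$ be $O_\alpha$ acting on the first spin of mode $j+1$. Expand orthogonally

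$$\widetilde K=\tau(\widetilde K)I+\sum_{\alpha\ge1}a_\alpha B_\alpha+a_0B_0,\qquad a_0\ge0,\quad\tau(B_0^2)=1.$$

The middle sum is the traceless part of the one-spin term on that spin. Hence $|a_\alpha|\le1$ and $\|a_0B_0\|\le4w+4$. The first bond inside mode $j+1$ is orthogonal to $I$, to $B_1,\dots,B_p$ and to all other terms of $\widetilde K$. Assumption 3.1(i) thus gives $a_0\ge\nu$, and (3.4) follows.

The form of the local problem is read off from $H=H_j+h+K_{j,d}$. Finally, apply (2.2) to each $B_\alpha$ and use $\beta_j=Q_{j+1}^*\widetilde KQ_{j+1}$. □

## 4 Compression to a random subspace

The left space in a micro-step depends on $\mathcal W$. We therefore need statements that hold for all left problems of moderate dimension at once.

In this section $k$ is large, $R=k^{1/100}$, and the $B_\alpha$ are fixed matrices satisfying (3.4). A *left problem* consists of a Hilbert space $E$ and Hermitian operators $L,A_0,\dots,A_p$ on it with

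$$\dim E\le R,\qquad\|L\|\le R,\qquad\|A_\alpha\|\le b,\qquad A_0=a_0I,\quad a_0\ge\nu.$$

Then $W=\sum_\alpha A_\alpha\otimes B_\alpha$ has norm at most $\omega$. For a Haar-distributed $k$-dimensional subspace $\mathcal W$, define

$$\mu(L)=\lambda(L\otimes I+W\,|\,E\otimes\mathcal W).$$

### 4.1 A variational problem

For $Z\succeq2\omega I$ on $E$, put

$$M=(Z\otimes I+W)^{-1},\qquad S=\tau(M),\qquad\Lambda=(1-t)S^{-1},$$

$$\Psi(\sigma)=(1-t)\,\tau\big(M(S^{-1}\sigma S^{-1}\otimes I)M\big).$$

The positive map $\Psi$ is the adjoint of the derivative $D\mapsto(1-t)S^{-1}\tau(MDM)S^{-1}$ of $Z\mapsto\Lambda$.

**Lemma 4.1** *Let $\theta=R^{-4}$. For every left problem there are $z\in\mathbb R$, $Z\succeq2\omega I$ and $\rho\succ0$ with $\operatorname{tr}\rho=1$, such that $\Lambda\preceq Z\preceq CR\,I$ and*

$$L-z=Z-\Lambda,\qquad\rho=\Psi(\rho)+\theta I. \tag{4.1}$$

*Moreover,*

$$S\preceq I,\qquad tI\preceq S^{1/2}(L-z)S^{1/2}\preceq I, \tag{4.2}$$

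$$\|S\|_\rho\le1,\qquad\|S(L-z)\|_\rho\le1,\qquad\|SA_\alpha\|_\rho\le1\quad(0\le\alpha\le p). \tag{4.3}$$

*Proof* Maximize $z+\theta\operatorname{tr}Z$ subject to

$$Z\succeq2\omega I,\qquad L-z-Z+\Lambda\succeq0.$$

Since $\tau(W)=0$, the operator Jensen inequality gives $S\succeq Z^{-1}$. Thus $\Lambda\preceq(1-t)Z$, and every feasible point satisfies

$$tS^{-1}\preceq tZ\preceq L-z. \tag{4.4}$$

In particular $z\le R$, and the objective is at most $z+\theta nR(R-z)\le(z+R)/2$. The point $Z=2\omega I$, $z=-R-2\omega$ is feasible. Hence a maximizer exists, and it satisfies $|z|\le CR$ and $\|Z\|\le CR$.

The direction $(\dot z,\dot Z)=(-s,I)$ with large $s$ increases both constraints strictly to first order. Lagrange multipliers $\Xi,\rho\succeq0$ for the two constraints therefore exist [5, Theorem 3.9]. They satisfy complementary slackness and

$$\operatorname{tr}\rho=1,\qquad\rho=\Psi(\rho)+\theta I+\Xi.$$

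It follows that $\rho\succ0$. Complementary slackness then gives the first equation in (4.1).

We next turn $\Psi(\rho)\preceq\rho$ into bounds on the coefficients of $M^{-1}$. Write

$$\rho^{-1/2}MS^{-1}\rho^{1/2}=I+D.$$

Then $\tau(D)=0$ and

$$\tau(DD^*)=\frac{\rho^{-1/2}\Psi(\rho)\rho^{-1/2}}{1-t}-I\preceq2tI.$$

The inverse of $I+D$ is $I+F$, where $F=\sum_{\alpha=-1}^pF_\alpha\otimes B_\alpha$, $B_{-1}=I$, and

$$F_{-1}=\rho^{-1/2}(SZ-I)\rho^{1/2},\qquad F_\alpha=\rho^{-1/2}SA_\alpha\rho^{1/2}\quad(\alpha\ge0).$$

For an operator $T$ on $E\otimes\mathbb C^N$, define the norm

$$[T]=\max_{\|u\|=\|v\|=1}\tau(T_{uv}T_{uv}^*)^{1/2},\qquad T_{uv}=(u^*\otimes I)T(v\otimes I).$$

Because $D_{uv}D_{uv}^*\preceq(DD^*)_{uu}$, we have $[D]\le\sqrt{2t}$. Also $[(F_\alpha\otimes B_\alpha)D]\le b\|F_\alpha\|[D]$. Orthonormality of the $B_\alpha$ gives $x:=\max_\alpha\|F_\alpha\|\le[F]$. From $F=-D-FD$ we now obtain

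$$x\le\sqrt{2t}\,\big(1+(p+2)bx\big),$$

so $x\le3\sqrt t$ by (3.3).

Since $A_0=a_0I$, this gives $\|S\|_\rho\le3\sqrt t/\nu$. Since $SZ-I=S(L-z)-tI$, it gives $\|S(L-z)\|_\rho\le3\sqrt t+t$. This proves (4.3). The spectral radius is bounded by $\|\cdot\|_\rho$, so (4.3) and (4.4) imply (4.2). Finally,

$$Z\succeq S^{-1}\succeq\frac{\nu}{3\sqrt t}I\succ2\omega I.$$

Hence $\Xi=0$, which completes (4.1). □

### 4.2 The free model

We realize $\mathcal W$ as the kernel of the Gaussian matrix $\Gamma$ in (2.3), and replace the constraint by the penalty $R^6\Gamma^*\Gamma$.

Realize the semicircular variables on the full Fock space $\mathcal F$. Its creation operators satisfy $l(g)^*l(g')=\langle g,g'\rangle1$. The free model of $\Gamma$ is $\Gamma_{\rm free}=\Gamma_1+\Gamma_2^*$, where

$$\Gamma_1=N^{-1/2}\sum_{r,s}e_{rs}\otimes l(g_{rs}),\qquad\Gamma_2=N^{-1/2}\sum_{r,s}e_{sr}\otimes l(\bar g_{rs}).$$

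Here the $e_{rs}$ are matrix units, $r\le N-k$ and $s\le N$. Each of the families $(g_{rs})$ and $(\bar g_{rs})$ is orthonormal, and they coincide in the real case. We let $\Gamma_1$ and $\Gamma_2$ act trivially on $E$. For every operator $T$ on $E\otimes\mathbb C^N$,

$$\Gamma_1^*\Gamma_1=(1-t)I,\qquad\Gamma_2^*T\Gamma_2=\tau(T)\otimes I. \tag{4.5}$$

Let $\mu_{\rm free}(L)$ be the bottom of the spectrum of $L+W+R^6\Gamma_{\rm free}^*\Gamma_{\rm free}$.

**Lemma 4.2** *With $z$ and $\rho$ from Lemma 4.1, for every Hermitian $L'$ on $E$,*

$$\mu_{\rm free}(L)\ge z-CR^{-4},\qquad\mu_{\rm free}(L')\le z+\operatorname{tr}\rho(L'-L)+CR^{-2}.$$

*Proof* By (4.1), $L+W-z=M^{-1}-\Lambda$. For a unit vector $x\in E\otimes\mathbb C^N\otimes\mathcal F$, put $u=\|\Lambda^{1/2}x\|$ and $v=\|M^{-1/2}x\|$. Equation (4.5) gives

$$\|\Lambda^{1/2}\Gamma_1x\|=\sqrt{1-t}\,u,\qquad\|M^{1/2}\Gamma_2\Lambda^{1/2}\|=\sqrt{1-t}.$$

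Therefore $\sqrt{1-t}\,(u-v)\le\|\Lambda^{1/2}\Gamma_{\rm free}x\|$, and so

$$v^2-u^2+R^6\|\Gamma_{\rm free}x\|^2\ge-\frac{2\|\Lambda\|}{\sqrt{1-t}}\|\Gamma_{\rm free}x\|+R^6\|\Gamma_{\rm free}x\|^2\ge-CR^{-4}.$$

This is the first inequality.

For the second, let $\mathcal T=-M\Gamma_2S^{-1}\Gamma_1$. This operator raises the Fock degree by two. By (4.5),

$$\Gamma_2^*\mathcal T=-\Gamma_1,\qquad\mathcal T^*M^{-1}\mathcal T=\Lambda.$$

Again by (4.5), if $y$ has reduced density matrix $\sigma$ on $E$, then $\mathcal Ty$ has reduced density matrix $\Psi(\sigma)$.

Choose $x_0$ of degree zero with reduced density matrix $\theta I$, which is possible since $\dim E\le N$. By (4.1), $\Psi(\rho)\preceq(1-\theta)\rho$ and hence $\rho=\sum_{i\ge0}\Psi^i(\theta I)$. Thus $x=\sum_{i\ge0}\mathcal T^ix_0$ is a unit vector with reduced density matrix $\rho$. Using $x=x_0+\mathcal Tx$ and $\Gamma_2^*x_0=0$, we find

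$$\Gamma_{\rm free}x=0,\qquad\langle x,(M^{-1}-\Lambda)x\rangle=\langle x_0,M^{-1}x_0\rangle\le C\theta R^2.$$

Use $x$ as a trial vector. □

### 4.3 A uniform estimate

**Lemma 4.3** *With probability at least $1-e^{-R}$, all left problems satisfy $|\mu(L)-\mu_{\rm free}(L)|\le CR^{-2}$.*

*Proof* Fix a left problem and put $A=L\otimes I+W$, so that $\|A\|\le2R$. Let $\mu_{\rm pen}$ be the smallest eigenvalue of $A+R^6\Gamma^*\Gamma$. Clearly $\mu_{\rm pen}\le\mu(L)$.

Conversely, let $s$ be the distance of a unit vector $x$ from $E\otimes\mathcal W$. On the event (2.3),

$$\langle x,(A-\mu(L)+R^6\Gamma^*\Gamma)x\rangle\ge-4Rs-4Rs^2+R^6s_0^2s^2\ge-CR^{-4}.$$

So it suffices to compare $\mu_{\rm pen}$ with $\mu_{\rm free}(L)$.

Apply Theorem 2.1 to

$$X=\begin{pmatrix}0&T^*\\T&0\end{pmatrix},\qquad T=\begin{pmatrix}(A+3R)^{1/2}\\R^3I_E\otimes\Gamma\end{pmatrix}.$$

Here $\sigma\le R^3$ and $v\le R^3(2R/N)^{1/2}$. Take $u=R^2$ and recall that $N\ge R^{100}$. Except with probability $e^{-R^4}$, the spectra of $X$ and $X_{\rm free}$ are within $R^{-20}$ of each other.

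The smallest positive points of these spectra are $(\mu_{\rm pen}+3R)^{1/2}$ and $(\mu_{\rm free}(L)+3R)^{1/2}$. Both are at least one, and the first is at most $\sqrt{5R}$. They therefore differ by at most $R^{-20}$, which gives $|\mu_{\rm pen}-\mu_{\rm free}(L)|\le R^{-19}$.

Both quantities are $C$-Lipschitz in $(L,A_0,\dots,A_p)$. Identifying $E$ with $\mathbb C^r$ for $r\le R$, the left problems have an $R^{-3}$-net with at most $\exp(CR^2\log R)$ elements. A union bound finishes the proof. □

Lemmas 4.1–4.3 together give the main result of this section.

**Proposition 4.4** *With probability at least $1-e^{-R}$, the following holds for every left problem. There are $z\in\mathbb R$, $S\succ0$ and $\rho\succ0$ with $\operatorname{tr}\rho=1$ that satisfy (4.2), (4.3), $|z-\mu(L)|\le1$ and*

$$\mu(L')\le\mu(L)+\operatorname{tr}\rho(L'-L)+R^{-1}\qquad\text{for all Hermitian }L'\text{ with }\|L'\|\le R. \tag{4.6}$$

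## 5 Krylov approximation of ground states

This section is deterministic. Fix $1\le j<m\le d$, and let $\kappa=\lambda_{\min}(K_{j,m})$ and $K=K_{j,m}-\kappa\succeq0$. Then

$$H_m=H_j+h+K+\kappa,\qquad|e_m-e_j-\kappa|\le1. \tag{5.1}$$

We first remove the high energies of the right block.

**Lemma 5.1** *Let $E\subseteq\mathcal V_j$ satisfy $\lambda(H_m|E\otimes\mathcal V_{j,m})\le e_m+1$. If $\mathcal Y$ is the spectral subspace of $K$ for $[0,Y]$, then*

$$\lambda(H_m|E\otimes\mathcal Y)\le\lambda(H_m|E\otimes\mathcal V_{j,m})+Cd\,e^{-Y/4}.$$

*Proof* The $i$-fold commutator of $K$ with $h$ involves only the first $i+1$ spins to the right of the cut. At most $2(i+1)$ terms of $K$ meet these spins. By induction the commutator has norm at most $4^ii!$, so $\|e^{K/8}he^{-K/8}\|\le2$.

Let $\psi$ be a lowest unit eigenvector on $E\otimes\mathcal V_{j,m}$, and put $\psi'=e^{K/8}\psi$. Multiply the eigenvalue equation by $e^{K/8}$ and test with $\psi'$. By (5.1), the real part gives $\langle\psi',K\psi'\rangle\le4\|\psi'\|^2$. At least half of $\|\psi'\|^2$ thus lies in the spectral range $K\le8$, whence $\|\psi'\|^2\le2e^2$. It follows that $\operatorname{dist}(\psi,E\otimes\mathcal Y)^2\le2e^2e^{-Y/4}$. Now apply (2.1). □

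The next lemma generates a ground state of the longer segment from one low vector of the shorter segment.

**Lemma 5.2** *Let $E\subseteq\mathcal V_j$, and let $\mathcal Y\subseteq\mathcal V_{j,m}$ satisfy $K|_{\mathcal Y}\preceq YI$ with $Y\ge1$. Let $L$ be an operator on $E$ with $H_j|_E\preceq L\preceq H_j|_E+I$. Let $(\lambda,\psi)$ be a lowest eigenpair, with $\|\psi\|=1$, of*

$$\widetilde H=L\otimes I+(h+K+\kappa)|_{E\otimes\mathcal Y}.$$

*Assume that $\lambda\le e_m+\gamma/2$, that $\varphi\in E$ is low, and that $S\succ0$ and $z$ satisfy (4.2) and $|z-e_j|\le2$. Then for every $\ell\ge1$ there is a vector $\psi_\ell\in E\otimes\mathcal Y$ such that*

$$\|\psi-\psi_\ell\|\le C\sqrt d\,e^{-c\ell/\sqrt Y}$$

*and the following hold.*

(i) *There is $E'\subseteq E$ with $\dim E'\le(p+3)^\ell$ and $\psi_\ell\in E'\otimes\mathcal Y$.*

(ii) *Suppose that $\varphi$ is an eigenvector of $\rho\succ0$, and that $S$, $S(L-z)$ and all $S\,J_\alpha|_E$ have $\|\cdot\|_\rho$-norm at most two. Then $\|\rho^{-1/2}\psi_\ell\|\le C^\ell\|\rho^{-1/2}\varphi\|$.*

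*Proof* Put $\mathcal N=\widetilde H-\lambda+\varphi\varphi^*\otimes I$. Lemma 3.2 gives $\mathcal N\succeq\gamma/2$. By (5.1), $\mathcal N$ differs from $(L-z)+K|_{\mathcal Y}$ by an operator of norm at most six. Using (4.2), we obtain

$$(1+12/\gamma)\mathcal N\succeq L-z\succeq tS^{-1},\qquad\mathcal N\preceq(Y+7)S^{-1}.$$

Hence $S^{1/2}\mathcal NS^{1/2}$ has its spectrum in $[a,8Y]$, where $a=t/(1+12/\gamma)$.

Let $\pi(x)=\prod_{i=1}^\ell(1-x/x_i)$ be the Chebyshev polynomial of this interval, normalized by $\pi(0)=1$. Its modulus on the interval is at most $2e^{-c\ell/\sqrt Y}$. Define $\psi_\ell=\psi-\pi(S\mathcal N)\psi$. The error bound follows because $\|S\|\le1$ and $\|S^{-1}\|\le\|L-z\|/t\le Cd$.

With $\chi=(\varphi^*\otimes I)\psi$, we have $\mathcal N\psi=\varphi\otimes\chi$. Telescoping gives

$$\psi_\ell=\sum_{i=1}^\ell\frac1{x_i}\prod_{i'<i}\Big(I-\frac{S\mathcal N}{x_{i'}}\Big)(S\varphi\otimes\chi). \tag{5.2}$$

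The operator $S\mathcal N$ is a sum of Kronecker products with the $p+3$ left factors

$$S(L-z),\qquad S,\qquad S\varphi\varphi^*,\qquad S\,J_\alpha|_E.$$

The words of length less than $\ell$ in these factors, applied to $S\varphi$, span a space $E'$ as in (i).

In the situation of (ii), $\|\varphi\varphi^*\|_\rho=1$, so $\|S\mathcal N\|_\rho\le C'Y$ for a constant $C'$. Each product in (5.2) therefore has $\|\cdot\|_\rho$-norm at most $\pi(-C'Y)$. With $T_\ell$ the standard Chebyshev polynomial,

$$\pi(-C'Y)\le T_\ell\Big(\frac{8Y+a+2C'Y}{8Y-a}\Big)\le C^\ell,$$

uniformly in $Y\ge1$. Since $x_i\ge a$ and $\|\chi\|\le1$, (ii) follows. □

## 6 The global error bound

Call the starting value *good* if (3.5) and the conclusion of Proposition 4.4 hold at every proper cut. Expose $Q_d,Q_{d-1},\dots$ in this order. Given the cores exposed earlier, the $B_\alpha$ at cut $j$ are fixed and $Q_{j+1}$ is Haar distributed. For large $k$, Lemma 3.3 and Proposition 4.4 therefore show that

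$$\mathbb P(\text{the starting value is good})\ge1-2d\,e^{-R}. \tag{6.1}$$

### 6.1 One micro-step

Although a micro-step solves a problem with a random environment, it loses almost nothing for the true environments.

**Proposition 6.1** *There are constants $c,C$ with the following property. Let the starting value be good, let $j$ be proper and $m>j$, and put $E_0=U_{j-1}\otimes\mathbb C^n$. Let $\mathcal Y\subseteq\mathcal V_{j,m}$ satisfy $K|_{\mathcal Y}\preceq YI$ with $Y\ge1$. Suppose that*

$$\lambda(H_j|E_0)\le e_j+\eta,\qquad\lambda(H_m|E_0\otimes\mathcal Y)\le e_m+\eta,\qquad\zeta:=Cd^2k^{-c/\sqrt Y}\le\eta.$$

*Then $\lambda(H_m|U_j\otimes\mathcal Y)\le\lambda(H_m|E_0\otimes\mathcal Y)+\zeta$.*

*Proof* Let $\ell$ be the largest integer with $3(p+3)^\ell/\gamma\le R$. Then $\ell$ is of order $\log k$, and $4^\ell\le R$. We choose the constants in $\zeta$ last, so that $\zeta$ bounds the sum of $2^{-\ell}$ and the energy errors in Steps 2 and 4. The hypothesis $\zeta\le\eta$ then also lets us assume that $k$ is large and $2wd+1\le R$.

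*Step 1: the iterate has small numerical rank.* Put $L_0=H_j|_{E_0}$ and $W_0=W|_{E_0\otimes\mathcal W}$. The iterate $\mathbf X_j$ is a lowest eigenvector of $L_0+W_0$, with eigenvalue

$$\mu_0\le e_j+\eta+\delta\le e_j+\gamma/2.$$

Let $\Pi$ be the spectral projector of $L_0$ for $[e_j,e_j+\gamma]$. Its rank is at most $1/\gamma$ by Lemma 3.2. Let $G$ be the inverse of $L_0-\mu_0$ on $\ker\Pi$, extended by zero. Then

$$\mathbf X_j=\Pi\mathbf X_j-GW_0\mathbf X_j,\qquad\|GW_0\|\le2\delta/\gamma\le\tfrac12.$$

Iterate this identity $\ell$ times. Since $W_0$ is a sum of $p+1$ Kronecker products, $\mathbf X_j$ is within $2^{-\ell}$ of a matrix of rank at most $(p+1)^\ell/\gamma$. Its leading left singular vectors thus span a space $U'\subseteq U_j$ of at most this dimension with $\operatorname{dist}(\mathbf X_j,U'\otimes\mathcal W)\le2^{-\ell}$. By (2.1),

$$\lambda(H_j+W|U'\otimes\mathcal W)\le\mu_0+Cd\,4^{-\ell}. \tag{6.2}$$

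*Step 2: reduction to a left problem.* Let $\varphi_0$ be a lowest unit eigenvector of $L_0$. Apply Lemma 5.2(i) on $E_0$ with $L=L_0$, $z=e_j-1$, $S=(L_0-z)^{-1}$ and $\varphi=\varphi_0$. With the resulting space $E'$, put

$$E=U'+E'+\operatorname{span}\varphi_0\subseteq E_0.$$

Then $\dim E\le R$, and (2.1) gives

$$\lambda(H_m|E\otimes\mathcal Y)\le\lambda(H_m|E_0\otimes\mathcal Y)+Cd^2e^{-c\ell/\sqrt Y}. \tag{6.3}$$

Let $P$ be the orthogonal projector of $E$ onto $E\ominus U'$, and set

$$L=H_j|_E+2^{-\ell}P.$$

Together with the $A_\alpha|_E$, this is a left problem. It depends on $\mathcal W$, but Proposition 4.4 covers all left problems. Let $z,S,\rho$ be the objects it provides.

*Step 3: properties of $\rho$.* Since $P$ vanishes on $U'$ and $E\subseteq E_0$, (6.2) gives

$$\mu(L)\le\mu_0+Cd\,4^{-\ell}\le\mu(H_j|_E)+Cd\,4^{-\ell}.$$

Taking $L'=H_j|_E$ in (4.6), we conclude that

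$$\operatorname{tr}\rho P\le Cd\,2^{-\ell}. \tag{6.4}$$

By (3.5) and $\varphi_0\in E$, we have $e_j-\delta\le\mu(L)\le e_j+\eta+2^{-\ell}+\delta$. In particular, $|z-e_j|\le2$. Taking $L'=e_jI$ in (4.6) and using $\mu(e_jI)\ge e_j-\delta$ yields

$$\operatorname{tr}\rho(L-e_j)\le\eta+2\delta+2^{-\ell}+R^{-1}\le\gamma^2/4.$$

Now $L\succeq e_jI$, so $\rho$ has mass at least $1/2$ on the spectral subspace of $L$ for $[e_j,e_j+\gamma]$. By Lemma 3.2 this subspace has dimension at most $1/\gamma$. The largest eigenvalue of $\rho$ is therefore at least $\gamma/2$. A corresponding unit eigenvector $\varphi$ satisfies

$$\langle\varphi,(L-e_j)\varphi\rangle\le\gamma/2,\qquad\|\rho^{-1/2}\varphi\|\le\sqrt{2/\gamma}.$$

In particular, $\varphi$ is low.

*Step 4: the ground state lies close to $U'\otimes\mathcal Y$.* Let $\widetilde H,\lambda,\psi$ be as in Lemma 5.2 for the present $E$ and $L$. Then

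$$\lambda\le\lambda(H_m|E\otimes\mathcal Y)+2^{-\ell}, \tag{6.5}$$

which is at most $e_m+2\eta\le e_m+\gamma/2$ by (6.3). The hypotheses of Lemma 5.2(ii) follow from (4.3), since $J_\alpha=A_\alpha-a_\alpha I$ and $|a_\alpha|\le1$.

Apply that lemma with a degree $\ell'$, proportional to $\ell$, for which its factor $C^{\ell'}$ is at most $2^{\ell/4}$. By (6.4),

$$\|P\psi_{\ell'}\|\le\|P\rho^{1/2}\|\,\|\rho^{-1/2}\psi_{\ell'}\|\le C\sqrt d\,2^{-\ell/4}.$$

Hence $\operatorname{dist}(\psi,U'\otimes\mathcal Y)\le C\sqrt d\,e^{-c\ell/\sqrt Y}$. The compressions of $\widetilde H$ and $H_m$ to $U'\otimes\mathcal Y$ coincide. Thus (2.1) gives

$$\lambda(H_m|U_j\otimes\mathcal Y)\le\lambda(H_m|U'\otimes\mathcal Y)\le\lambda+Cd^2e^{-c\ell/\sqrt Y}.$$

Combine this with (6.5) and (6.3). □

### 6.2 The complete sweep

**Theorem 6.2** *Let $H$ be of the form (3.1) and satisfy Assumption 3.1, and let $w\ge C_*\log(2/(\gamma\nu))$. There is a constant $C$, depending only on $q,w,\gamma,\nu$, such that the following holds for all $d\ge2$ and $0<\varepsilon\le1/2$. If*

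$$k\ge\exp\big(C\log^{3/2}(d/\varepsilon)\big),$$

*then, with probability at least $1-\exp(-k^{1/200})$, the output of the sweep in Section 3.2 satisfies*

$$\langle\mathbf X,H\mathbf X\rangle\le\lambda_{\min}(H)+\varepsilon .$$

*If some unit vector minimizes the expectations of all $f_i$ and $h_i$ simultaneously, the same holds for $k\ge(d/\varepsilon)^C$.*

*Proof* In both cases, (6.1) shows that the starting value is good with the stated probability. Assume that it is.

Take $Y=(\log k)^{2/3}$. The errors in Lemma 5.1 and Proposition 6.1 add up to at most

$$\zeta_1=Cd^2\exp\big(-c(\log k)^{2/3}\big).$$

Choose the constant in the theorem so that $d\zeta_1\le\min\{\varepsilon,\eta\}$. We claim that

$$\lambda(H_m|U_j\otimes\mathcal V_{j,m})\le e_m+j\zeta_1\qquad(0\le j<m\le d). \tag{6.6}$$

This is trivial while $U_j=\mathcal V_j$. Let $j$ be proper, and assume (6.6) for $j-1$. With $E_0=U_{j-1}\otimes\mathbb C^n$, the case $m=j$ gives $\lambda(H_j|E_0)\le e_j+\eta$. For $m>j$, Lemma 5.1 passes from $\mathcal V_{j,m}$ to the spectral subspace $\mathcal Y$, and Proposition 6.1 then passes from $E_0$ to $U_j$. Since $\mathcal Y\subseteq\mathcal V_{j,m}$, this proves (6.6) for $j$. The first assertion follows from (3.2) and the case $j=d-1$, $m=d$.

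For the second assertion, let $\mathcal G_{j,m}$ be the ground space of $K_{j,m}$. It consists of the common minimizers of the terms of $K_{j,m}$, so

$$\mathcal G_{j-1,m}\subseteq\mathbb C^n\otimes\mathcal G_{j,m}.$$

Repeat the induction with $\mathcal G_{j,m}$ in place of $\mathcal V_{j,m}$ in (6.6). By this inclusion, Lemma 5.1 is not needed, and Proposition 6.1 applies with $\mathcal Y=\mathcal G_{j,m}$ and $Y=1$. The loss per step is $Cd^2k^{-c}$. □

*Remark 6.3* The proof uses only the leading $k^{1/100}$ singular vectors of each iterate. It therefore does not matter whether the iterates have full rank, or how the spaces $U_j$ are completed.

## 7 Applications

### 7.1 Gapped chains

**Proposition 7.1** *Suppose that every $H_j$ has a simple lowest eigenvalue with gap at least $\Delta$, and that the unit ground states satisfy $\|(\psi_j^*\otimes I)\psi_m\|\ge s>0$ for $j<m$. Then Assumption 3.1(ii) holds with $\gamma=s^2\min\{1,\Delta\}/32$.*

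*Proof* Up to a phase, a low vector is within $\sqrt{2\gamma/\Delta}\le s/4$ of the ground state. Two low vectors therefore have overlap at least $s/2$. □

In this situation the output of Theorem 6.2 is, up to a phase, within $\sqrt{2\varepsilon/\Delta}$ of the ground state of $H$.

**Corollary 7.2** *Let $0<g<1$ and $H=-\sum_i\sigma_i^x-g\sum_i\sigma_i^z\sigma_{i+1}^z$. Assumption 3.1 holds with constants depending only on $g$. Hence the first assertion of Theorem 6.2 applies for every $w\ge w_0(g)$.*

*Proof* Clearly $\nu=g$. We use the free-fermion solution of an open chain with couplings $g_i\in[0,g]$ [18, 26]. Such a chain is described by a bidiagonal matrix $D$ with unit diagonal and off-diagonal entries $g_i$. Its gap is twice the smallest singular value of $D$, and so is at least $2(1-g)$. Two such chains of equal length have ground-state overlap $|\det\frac12(O+O')|^{1/2}$, where $O$ and $O'$ are the orthogonal polar factors of $D$ and $D'$.

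Take for $D$ the matrix of $H_m$, and for $D'$ that of the same chain with the bond at cut $j$ removed. The ground state of the latter has the form $\psi_j\otimes\chi$.

Since $D+D^{\mathsf T}\succeq2(1-g)I$ and $\|D\|\le2$, testing $D=O|D|$ with the eigenvectors of $O$ gives $O+O^{\mathsf T}\succeq(1-g)I$. The same holds for $O'$. The singular values $s_i$ of $\frac12(O+O')$ therefore lie in $[(1-g)/2,1]$. The perturbation bound $\|O-O'\|_{\rm F}\le2\|D-D'\|_{\rm F}/(\sigma_{\min}(D)+\sigma_{\min}(D'))$ of [17] gives

$$\sum_i(1-s_i^2)=\tfrac14\|O-O'\|_{\rm F}^2\le\frac{g^2}{4(1-g)^2}.$$

Using $\log s_i^{-2}\le(1-s_i^2)/s_i^2$, we bound $\prod_is_i$ from below in terms of $g$ alone. Proposition 7.1 applies. □

### 7.2 The role of the overlap condition

A gap of all segments cannot replace Assumption 3.1(ii). Consider

$$H=-\sum_i\sigma_i^z\sigma_{i+1}^z-\tfrac12\sigma_1^z+\sigma^z_{wd}.$$

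Every $H_j$ has a simple lowest eigenvalue with gap one. For $j<d$ the ground state has all spins up, while for $j=d$ it has all spins down.

Let $w$ be large and $n^{d-1}>k$, and suppose that (3.5) holds at all proper cuts. If $U_{j-1}$ is spanned by spin configurations including the all-up one, then the local problem at a proper cut is block diagonal in the left configuration. Since $2\delta<1$, the column space of $\mathbf X_j$ is spanned by the all-up configuration. One may thus complete $U_j$ by configurations other than the all-down one. With these admissible choices, the energy error after the sweep is at least one.
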